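# Low-Rank Spectral Learning with Few Tests and Histories

Claude

*Autonomous unpublished manuscript*

## Abstract

Kulesza et al. [2015a] bounded the weighted loss of a spectrally learned rank-$k$ predictive state representation by the sum of the squared discarded singular values, assuming that every observation sequence serves as a test and as a history. In this paper we remove that assumption. For every system and weighting function, the same algorithm meets the same bound on a scaled set of tests and histories whose size is polynomial in $k$ and the alphabet size. It meets the bound within a factor $1+\eta$ on $O(k^2/\eta^4)$ sequences, whatever the alphabet. Neither size depends on the singular values or on the prediction horizon. Over square-summable weighted system-dynamics matrices the order $k^2$ is optimal for this algorithm: with fewer than $(k-2)^2$ sequences, no finite factor can be guaranteed. For predictions of bounded length, we also show that random features chosen without knowledge of the system suffice.

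## 1 INTRODUCTION

A predictive state representation (PSR) models a dynamical system by a state vector and one linear update per observation. Spectral algorithms [Boots et al., 2010, Hsu et al., 2012] compute the updates from a matrix of probabilities whose rows are *tests* and whose columns are *histories*. If the system has rank $k$, then $k$ well-chosen tests and $k$ well-chosen histories determine it exactly; see Balle et al. [2012].

Usually the model rank $k$ is below the rank of the system. Kulesza et al. [2014] showed that learning from a finite matrix can then fail badly. Kulesza et al. [2015a] obtained a general guarantee by weighting the sequences and using all of them: the weighted squared loss is at most $\sum_{i>k}\sigma_i^2$, where the $\sigma_i$ are the singular values of the infinite weighted matrix. Balle et al. [2019] proved a bound of this kind for truncating a weighted automaton, and for one-letter alphabets Balle et al. [2021] computed optimal spectral-norm approximations. These results also use the infinite matrix.

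An implementation must work with finite sets. Kulesza et al. [2015a] recommend making them as large as possible. Kulesza et al. [2015b] and Quattoni et al. [2017] propose ways of selecting them, and Hamilton et al. [2014] replace them by random projections. To our knowledge, no earlier result recovers the singular value bound from a number of tests and histories controlled by $k$.

In this paper we determine that number. Allowing each test and history a positive scale factor, we prove that order $k^2$ sequences are sufficient and, in the worst case, necessary to come within a constant factor of the bound. Polynomially many attain the bound itself. By contrast, order $k$ rows and columns suffice to approximate a *matrix* [Boutsidis and Woodruff, 2014]. The difference arises because a PSR applies the same updates indefinitely, so a small bias can accumulate. We show that this accumulation is governed by a single $k\times k$ matrix, and we choose the tests so that this matrix vanishes.

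The next section gives background. Section 3 describes learning from finite sets. Section 4 proves the main theorem, followed by the result on random features and the lower bound.

## 2 BACKGROUND

A system emits observations from a finite set $\mathcal O$, and $\Pr(x)$ is the probability that its output begins with $x\in\mathcal O^*$. The empty sequence is $\epsilon$. Given a weighting function $w:\mathcal O^*\to\mathbb R$, put $f(x)=w(x)\Pr(x)$. The weighted system-dynamics matrix is $\hat M_{t,h}=f(ht)$. Our only assumption is

$$\|\hat M\|_F^2=\sum_x(|x|+1)f(x)^2<\infty. \tag{1}$$

It is implied by the condition $\sum_n(n+1)\max_{|x|=n}w^2(x)<\infty$ of Kulesza et al. [2015a]. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\hat M$, and let

$$\tau_j=\sum_{i>j}\sigma_i^2=\min_{\operatorname{rank}X\le j}\|\hat M-X\|_F^2 .$$

We write $\mathbf 1_x$ for the coordinate vectors of $\ell^2(\mathcal O^*)$ and $f_h=\hat M\mathbf 1_h$ for the columns of $\hat M$, so $f_\epsilon=f$. The shifts $(S_ov)(t)=v(ot)$ satisfy

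$$S_of_h=f_{ho},\qquad \|v\|^2=v(\epsilon)^2+\sum_o\|S_ov\|^2 . \tag{2}$$

### 2.1 Predictive State Representations

A rank-$k$ PSR $\mathcal B=(b_*,\{B_o\},b_\infty)$ consists of two vectors in $\mathbb R^k$ and a $k\times k$ matrix for each observation. It computes

$$g_{\mathcal B}(o_1\cdots o_n)=b_\infty^\top B_{o_n}\cdots B_{o_1}b_* .$$

Following Kulesza et al. [2015a], its prediction of $\Pr(x)$ is $g_{\mathcal B}(x)/w(x)$, and its weighted loss is

$$\mathcal L(\mathcal B)=\sum_x\,[f(x)-g_{\mathcal B}(x)]^2 .$$

Our results hold whether or not terms with $w(x)=0$ are counted.

### 2.2 Sampling Tools

We use three known results. Unsubscripted matrix norms are operator norms.

**Fact 1** [Richter, 1957; see Bayer and Teichmann, 2006]. *If a countable family $a_i\in\mathbb R^m$ has $\sum_i\|a_i\|<\infty$, then $\sum_ia_i$ is a nonnegative combination of at most $m$ of the $a_i$.*

**Fact 2** [Cohen et al., 2016, extending Batson et al., 2012]. *Let $\|Y\|\le1$, $\|Y\|_F^2\le d$, $d\ge1$ and $0<\beta<1$. There is a nonnegative diagonal matrix $D$ with $O(d/\beta^2)$ nonzero entries such that $\|YDY^\top-YY^\top\|\le\beta$.*

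Fact 2 is stated there for finite matrices. It extends to countably many columns in $\ell^2$ by first discarding columns of total squared norm at most $\beta/2$, leaving finitely many.

**Fact 3** [Koltchinskii and Lounici, 2017]. *Let a centered Gaussian vector in a separable Hilbert space have covariance of norm at most $1$ and trace at most $d$, where $d\ge1$. Let $0<\beta,\delta<1$. For an absolute constant $c$, the sample covariance of at least $c(d+\log(1/\delta))/\beta^2$ independent copies is within $\beta$ of the covariance in operator norm, with probability at least $1-\delta$.*

## 3 LOW-RANK LEARNING FROM FINITE SETS

By *scaled sets* we mean finite sets $\mathcal T$ of tests and $\mathcal H$ of histories, together with positive numbers $\mu_t$ and $\nu_h$. Let $\Phi$ have rows $\sqrt{\mu_t}\,\mathbf 1_t^\top$ and let $\Psi$ have columns $\sqrt{\nu_h}\,\mathbf 1_h$. With $C=\hat M\Psi$, the statistics are

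$$P=\Phi C,\qquad P_o=\Phi S_oC,\qquad P_*=\Phi f,\qquad P_\infty^\top=\mathbf 1_\epsilon^\top C. \tag{3}$$

For example, $[P_o]_{t,h}=\sqrt{\mu_t\nu_h}\,f(hot)$. Let $U_k$ contain $k$ leading left singular vectors of $P$, or all of them if there are fewer. The spectral algorithm returns

$$b_*=U_k^\top P_*,\qquad B_o=U_k^\top P_o(U_k^\top P)^+,\qquad b_\infty^\top=P_\infty^\top(U_k^\top P)^+ . \tag{4}$$

The scales affect neither the definition of the loss nor $\tau_k$. The theorem of Kulesza et al. [2015a] says that $\mathcal L(\mathcal B)\le\tau_k$ when $\Phi=\Psi=I$.

### 3.1 Projection and Drift

We will compare the learned model with one that uses exact orthogonal projections. Singular vectors with singular value zero do not affect the predictions of Equation (4). Omit them, and let $U,\Sigma,V$ hold the remaining leading singular vectors and values. Put $X=CV\Sigma^{-1}$. Then $\Phi X=U$, and Equation (4) becomes

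$$b_*=(\Phi X)^+\Phi f,\qquad B_o=(\Phi X)^+\Phi S_oX,\qquad b_\infty^\top=\mathbf 1_\epsilon^\top X .$$

Replacing $X$ by an orthonormal basis $Q$ of its column space only changes the state coordinates. Define

$$\Pi=QQ^\top,\qquad A_o=Q^\top S_oQ,\qquad Z_o=(I-\Pi)S_oQ,\qquad \ell_\epsilon=(I-\Pi)f .$$

In these coordinates $b_\infty^\top=\mathbf 1_\epsilon^\top Q$, $b_*=Q^\top f+\Delta_*$ and $B_o=A_o+\Delta_o$, where

$$\Delta_*=(\Phi Q)^+\Phi\ell_\epsilon,\qquad \Delta_o=(\Phi Q)^+\Phi Z_o . \tag{5}$$

We call $(Q^\top f,\{A_o\},b_\infty)$ the *projected model* and denote its output by $g$. Its states are $q_\epsilon=Q^\top f$ and $q_{ho}=A_oq_h$. The vector it discards at an update is $\ell_{ho}=Z_oq_h$.

The analysis turns on the residual $R=\|(I-\Pi)\hat M\|_F^2$ and on the matrix $\sum_oA_o^\top\Delta_o$, which we call the *drift*. The drift has at most $k^2$ entries, however large the alphabet is.

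## 4 ANALYSIS

Our main result is the following. Throughout, $K=(|\mathcal O|+1)k+1$.

**Theorem 1.** *Assume Equation (1), and let $k\ge1$ and $0<\eta\le1$.*

*(a) There are scaled sets with $|\mathcal H|=O(K^2+K/\eta^2)$ and $|\mathcal T|=O(|\mathcal O|\,|\mathcal H|^2)$ for which Equation (4) gives*

$$\mathcal L(\mathcal B)\le\tau_k-(1-\eta)\tau_K\le\sum_{i>k}\sigma_i^2 .$$

*(b) There are scaled sets with $|\mathcal H|=O(k/\eta^2)$ and $|\mathcal T|=O(k^2/\eta^4)$ for which Equation (4) gives*

$$\mathcal L(\mathcal B)\le(1+\eta)\sum_{i>k}\sigma_i^2 .$$

*The implied constants are absolute, and the bounds hold for every choice of $U_k$.*

The loss here is summed over sequences of all lengths, and the singular values are those of the infinite matrix. Part (a) therefore obtains the full conclusion of Kulesza et al. [2015a] from finite sets. Truncating $\hat M$ by length would not give this, since the required length depends on $w$ and on $\tau_k$. Even for $w(x)=\mathbb I(|x|\le n)$, where their algorithm is finite, it can use $|\mathcal O|^n$ tests and histories. The sizes in part (b) depend on neither $n$ nor $\mathcal O$.

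The sets in Theorem 1 depend on the system, as core sets do in the exact theory, and our construction reads $\hat M$ to find them. Section 4.1 gives a choice of statistics that does not.

The proof uses four lemmas. The first extends the bound of Kulesza et al. [2015a] to an arbitrary subspace and retains a remainder term. Adding projection errors in squares is also the idea behind the analysis of tensor-train truncation by Oseledets [2011].

**Lemma 1.** *For any $Q$ with at most $k$ orthonormal columns, the projected model satisfies $\|f-g\|^2\le R-\tau_K$ and $\sum_h\|\ell_h\|^2\le4R$.*

*Proof.* Let $\rho_h=(I-\Pi)f_h$ and $d_h=f_h-Qq_h$. Then $\sum_h\|\rho_h\|^2=R$, $d_h(\epsilon)=f(h)-g(h)$ and $d_\epsilon=\rho_\epsilon=\ell_\epsilon$. By Equation (2),

$$d_{ho}=\rho_{ho}+\Pi S_od_h,\qquad (I-\Pi)S_od_h=\rho_{ho}-\ell_{ho}.$$

Taking squared norms and summing over $o$ gives

$$\sum_o\|d_{ho}\|^2=\|d_h\|^2-d_h(\epsilon)^2+\sum_o\left(\|\rho_{ho}\|^2-\|\rho_{ho}-\ell_{ho}\|^2\right).$$

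Sum over $|h|\le n$, drop the nonnegative term $\sum_{|h|=n+1}\|d_h\|^2$, and let $n\to\infty$. We obtain

$$\|f-g\|^2+\sum_h\|\rho_h-\ell_h\|^2\le R .$$

The second claim follows from the triangle inequality. For the first, write $\rho_h-\ell_h=f_h-(\Pi f_h+\ell_h)$. Every vector $\Pi f_h+\ell_h$ lies in the span of $f$ and the columns of $Q$ and of the $S_oQ$. This span has dimension at most $K$, so $\sum_h\|\rho_h-\ell_h\|^2\ge\tau_K$. □

The second lemma shows that, without drift, errors in the updates do not build up with length.

**Lemma 2.** *Suppose that $\|\Delta_*\|^2\le\theta\|\ell_\epsilon\|^2$ and that*

$$\sum_o\|\Delta_ov\|^2\le\theta\sum_o\|Z_ov\|^2\quad\text{for all }v. \tag{6}$$

*(i) If $\theta\le1/2$ and $\sum_oA_o^\top\Delta_o=0$, then $\|g_{\mathcal B}-g\|^2\le8\theta R$.*

*(ii) If $n\ge1$ and $n\theta\le1/2$, then $\sum_{|x|\le n}[g_{\mathcal B}(x)-g(x)]^2\le22n\theta R$, whatever the drift.*

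*Proof.* Write $z(v)=\sum_o\|Z_ov\|^2$. Applying Equation (2) to $Qv$ gives

$$\sum_o\|A_ov\|^2=\|v\|^2-(b_\infty^\top v)^2-z(v).$$

Let $e_h$ be the learned state minus $q_h$. Then $e_\epsilon=\Delta_*$, $b_\infty^\top e_h=g_{\mathcal B}(h)-g(h)$, and

$$e_{ho}=A_oe_h+\Delta_o(q_h+e_h).$$

In case (i) the cross terms in $\sum_o\|e_{ho}\|^2$ cancel, so

$$\begin{aligned}\sum_o\|e_{ho}\|^2&\le\|e_h\|^2-(b_\infty^\top e_h)^2-z(e_h)+2\theta z(e_h)+2\theta z(q_h)\\&\le\|e_h\|^2-(b_\infty^\top e_h)^2+2\theta\sum_o\|\ell_{ho}\|^2 .\end{aligned}$$

Telescoping and Lemma 1 give $\sum_h(b_\infty^\top e_h)^2\le2\theta\sum_h\|\ell_h\|^2\le8\theta R$.

In case (ii) let $\alpha=n/(n+1)$, so that $\alpha\|u+v\|^2\le\|u\|^2+n\|v\|^2$. The same computation gives

$$\alpha\sum_o\|e_{ho}\|^2\le\|e_h\|^2-(b_\infty^\top e_h)^2+2n\theta\sum_o\|\ell_{ho}\|^2 .$$

Multiplying by $\alpha^{|h|}$ and telescoping yields $\sum_h\alpha^{|h|}(b_\infty^\top e_h)^2\le8n\theta R$. Finally, $8\alpha^{-n}\le8\exp(1)<22$. □

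To apply Lemma 2(i) we need a small sample that reproduces some sums exactly and another approximately. The rounding argument below follows an idea of Beck and Fiala [1981]. The cube method of Deville and Tillé [2004] and the variance-controlled rounding of Bansal [2019] are close relatives.

**Lemma 3.** *Let $a_i\in\mathbb R^m$ and Hilbert space vectors $z_i$ be indexed by a countable set, with $\sum_i\|a_i\|<\infty$ and $\sum_i\|z_i\|\le\zeta$, where $\zeta>0$. For every integer $s\ge1$ there are $\mu_i\ge0$, at most $s+3m+3$ of them nonzero, such that*

$$\sum_i\mu_ia_i=\sum_ia_i,\qquad\Big\|\sum_i(\mu_i-1)z_i\Big\|\le\frac{2\zeta}{\sqrt s}.$$

*Proof.* Choose a finite set $J$ of indices with $z_i\ne0$ such that $\sum_{i\notin J}\|z_i\|\le\zeta/(4\sqrt s)$. Apply Fact 1 to the vectors $(a_i,\|z_i\|)$ with $i\notin J$. This keeps at most $m+1$ of these indices, preserves their $a$-sum, and changes their $z$-sum by at most $\zeta/(2\sqrt s)$.

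For $i\in J$ put $p_i=\|z_i\|$ and $u_i=z_i/p_i$, and use the variables $x_i=\mu_ip_i$. Let $\delta=\zeta/s$ and

$$\varphi(x)=\Big\|\sum_{i\in J}(x_i-p_i)u_i\Big\|^2+2\sum_{i\in J}x_i\max(\delta-x_i,0).$$

Start from $x=p$, where $\varphi\le2\delta\zeta$. Call $i$ *free* if $0<x_i<\delta$, and suppose there are $N>2m+2$ free indices. The Gram matrix of their $u_i$ has trace $N$, so fewer than $N/2$ of its eigenvalues exceed $2$. The other eigenvectors span a space of dimension greater than $m+1$. Hence some nonzero $y$ supported on the free indices satisfies

$$\sum_iy_i=0,\qquad\sum_iy_ia_i/p_i=0,\qquad\Big\|\sum_iy_iu_i\Big\|^2\le2\|y\|^2 .$$

By the last inequality, $\varphi$ is concave on the segment through $x$ in direction $y$ on which the free coordinates stay in $[0,\delta]$. Move to an endpoint where $\varphi$ is no larger. This preserves $\sum_ix_i$ and the $a$-sum, and it reduces the number of free indices.

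When the process stops, at most $2m+2$ indices are free, and at most $\zeta/\delta=s$ have $x_i\ge\delta$. The $z$-sum over $J$ has changed by at most $\sqrt{2\delta\zeta}=\sqrt2\,\zeta/\sqrt s$. Adding the two errors proves the lemma. □

Let $G=\hat M\hat M^\top$ and $\tilde G=CC^\top$, and let $\Pi_*$ project onto $k$ leading eigenvectors of $G$. The last lemma is a form of the projection-cost argument of Cohen et al. [2015].

**Lemma 4.** *Let $\tau_k>0$, $\lambda=\tau_k/k$ and $Y=(G+\lambda I)^{-1/2}\hat M$. Then $\|Y\|\le1$ and $\|Y\|_F^2\le2k$. If $\beta\le1/6$,*

$$\|Y\Psi\Psi^\top Y^\top-YY^\top\|\le\beta, \tag{7}$$

*and $\operatorname{tr}((\Pi_*-\Pi)\tilde G)\le\beta\tau_k$, then $R\le(1+6\beta)\tau_k$.*

*Proof.* The squared singular values of $Y$ are $\sigma_i^2/(\sigma_i^2+\lambda)\le1$, and they sum to at most $k+\tau_k/\lambda=2k$. Equation (7) says that $\pm(\tilde G-G)\preceq\beta(G+\lambda I)$.

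Let $\Theta$ project onto the sum of the ranges of $\Pi$ and $\Pi_*$. Then $\Theta-\Pi\preceq I-\Pi$ and $\Theta-\Pi_*\preceq I-\Pi_*$ are projections of rank at most $k$, and their difference is $\Pi_*-\Pi$. Therefore

$$R-\tau_k=\operatorname{tr}((\Pi_*-\Pi)G)\le\beta\tau_k+\beta(R+k\lambda)+\beta(\tau_k+k\lambda).$$

This gives $R\le\tau_k(1+4\beta)/(1-\beta)\le(1+6\beta)\tau_k$. □

*Proof of Theorem 1.* In both parts we choose the histories first, and then choose tests for which $P^\top P=C^\top C$. The columns of $X$ are then leading left singular vectors of $C$, so we may take $Q=X$. Since $\Phi Q=U$ has orthonormal columns and $\Pi$ is a leading eigenprojection of $\tilde G$,

$$(\Phi Q)^+\Phi=Q^\top\Phi^\top\Phi,\qquad\operatorname{tr}((\Pi_*-\Pi)\tilde G)\le0 . \tag{8}$$

**Part (a), histories.** We show that the excess $\Xi=R-\tau_k$ can be made at most $\eta\tau_K$. If $\tau_K=0$, the $f_h$ lie in a space of dimension at most $K$. Fact 1 applied to the $f_hf_h^\top$ then gives $\tilde G=G$ with at most $K^2$ histories, so $\Xi=0$.

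Otherwise, work in an orthonormal eigenbasis of $G$. Split matrices into blocks according to the $K$ leading coordinates and the rest, which include any null vectors. Put

$$\Sigma_K=\operatorname{diag}(\sigma_1,\dots,\sigma_K),\qquad D=\Sigma_K\oplus\sqrt{\tau_K/K}\,I,\qquad z_h=D^{-1}f_hf_h^\top D^{-1}.$$

Then $\sum_h\|z_h\|_F=2K$. Apply Lemma 3 with $s=\lceil256K/\eta^2\rceil$ and with $a_h$ the upper-left block of $z_h$. We obtain $O(K^2+K/\eta^2)$ scaled histories such that

$$\tilde G-G=DED,\qquad E_{11}=0,\qquad\|E\|_F\le\beta\sqrt K,\qquad\beta=\eta/4 .$$

Since $\operatorname{tr}(\Pi_*DED)=0$ and $\|\Pi_{22}\|_F\le\sqrt K$, Equation (8) and Cauchy–Schwarz give

$$\Xi\le\operatorname{tr}(\Pi DED)\le2\beta\sqrt{\tau_K}\,\|\Sigma_K\Pi_{12}\|_F+\beta\tau_K . \tag{9}$$

On the other hand, $\operatorname{tr}\Pi\le k$ implies

$$\Xi\ge\sum_{i\le k}(\sigma_i^2-\sigma_k^2)(1-\Pi(i,i))+\sum_{i>k}(\sigma_k^2-\sigma_i^2)\,\Pi(i,i),$$

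where $\Pi(i,i)$ denotes a diagonal entry and every term is nonnegative. Because $\Pi^2=\Pi$, row $i$ of $\Pi_{12}$ has squared norm at most $1-\Pi(i,i)$, and $\|\Pi_{12}\|_F^2\le\sum_{i>K}\Pi(i,i)$. Thus

$$\|\Sigma_K\Pi_{12}\|_F^2\le\sum_{i\le k}(\sigma_i^2-\sigma_k^2)(1-\Pi(i,i))+\sigma_k^2\sum_{i>K}\Pi(i,i)\le\Xi+\tau_K .$$

Equation (9) now gives $\Xi\le\beta(\Xi+3\tau_K)$, and so $\Xi\le\eta\tau_K$.

**Part (a), tests.** The entries of $C^\top C$, $C^\top S_oC$ and $C^\top f$ are absolutely convergent sums over tests. By Fact 1, at most $(|\mathcal O|+1)|\mathcal H|^2+|\mathcal H|$ scaled tests reproduce all of them. The columns of $Q$ lie in the range of $C$, so Equations (5) and (8) give $\Delta_*=0$ and $\Delta_o=0$. The learned model is thus the projected model, and Lemma 1 gives

$$\mathcal L(\mathcal B)\le R-\tau_K\le\tau_k-(1-\eta)\tau_K .$$

**Part (b), histories.** If $\tau_k=0$, take at most $k$ histories whose columns span the range of $\hat M$, so that $R=0$. Otherwise let $\beta=\eta/30$. Fact 2 provides $O(k/\eta^2)$ scaled histories satisfying Equation (7) strictly.

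We perturb their scales slightly so that the nonzero eigenvalues of $\tilde G$ are distinct. To see that this is possible, restrict $\tilde G$ to the span of the selected columns. The discriminant of its characteristic polynomial is a polynomial in $\nu$. It is not identically zero: giving a basis of columns the scales $u,u^2,u^3,\dots$ and the other columns scale zero produces eigenvalues of these distinct orders as $u\to0$.

The projection $\Pi$ is now determined by $C$. By Equation (8) and Lemma 4, $R\le(1+\eta/5)\tau_k$.

**Part (b), tests.** Write $C_t$, $Q_t$ and $Z_{o,t}$ for the rows indexed by $t$, regarded as column vectors. Let $\Gamma=\sum_oZ_o^\top Z_o$, and let $\Gamma^{-1/2}$ denote the pseudoinverse of its square root. Define

$$a_t=\Big(C_tC_t^\top,\ \ Q_t\,\ell_\epsilon(t),\ \ \sum_oA_o^\top Q_tZ_{o,t}^\top\Big),\qquad z_t=\big(Q_tZ_{o,t}^\top\Gamma^{-1/2}\big)_{o\in\mathcal O}.$$

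By Cauchy–Schwarz both families are absolutely summable, and

$$\sum_t\|z_t\|_F\le\|Q\|_F\sqrt{\operatorname{rank}\Gamma}\le k .$$

Since $Q^\top Z_o=0$ and $Q^\top\ell_\epsilon=0$, we have $\sum_ta_t=(C^\top C,0,0)$ and $\sum_tz_t=0$.

Apply Lemma 3 with $s=\lceil800k^2/\eta^2\rceil$ and $m\le|\mathcal H|^2+k+k^2$. This gives $O(k^2/\eta^4)$ scaled tests. By Equations (5) and (8), its conclusions read

$$P^\top P=C^\top C,\qquad\Delta_*=0,\qquad\sum_oA_o^\top\Delta_o=0,\qquad\sum_o\|\Delta_o\Gamma^{-1/2}\|_F^2\le\frac{\eta^2}{200}.$$

Each $\Delta_o$ vanishes on $\ker\Gamma$, so Equation (6) holds with $\theta=\eta^2/200$. Lemmas 1 and 2(i) now give

$$\mathcal L(\mathcal B)\le\big(1+\sqrt{8\theta}\big)^2R\le(1+\eta/5)^3\tau_k\le(1+\eta)\tau_k.\qquad\square$$

### 4.1 Random Features

The statistics in Equation (3) also make sense when $\Phi$ and $\Psi$ form linear combinations of tests and histories, as in Boots et al. [2010]. Hamilton et al. [2014] proposed choosing such combinations at random. For predictions of bounded length, this attains the bound with matrices whose size and distribution are fixed before the system is seen.

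**Theorem 2.** *Assume Equation (1), and let $n\ge1$ and $0<\eta,\delta<1$. Let $\Psi$ have $s_1$ columns and $\Phi$ have $s_2$ rows, with independent centered Gaussian entries of variances $1/s_1$ and $1/s_2$ respectively. There is an absolute constant $c$ such that, if*

$$s_1\ge\frac{c\,(k+\log(1/\delta))}{\eta^2},\qquad s_2\ge\frac{c\,n\,(s_1+\log(|\mathcal O|/\delta))}{\eta^2},$$

*then with probability at least $1-\delta$ Equation (4) gives*

$$\sum_{|x|\le n}[f(x)-g_{\mathcal B}(x)]^2\le(1+\eta)\tau_k .$$

*Proof.* The series defining the statistics converge almost surely by Equation (1). Let $\beta=\eta/30$ and $\gamma=\eta/(125\sqrt n)$.

Condition on $\Psi$. For each $o$, the span of $f$ and the columns of $C$ and $S_oC$ has dimension at most $2s_1+1$. By Fact 3 and a union bound, with probability at least $1-\delta/3$,

$$|\langle\Phi u,\Phi v\rangle-\langle u,v\rangle|\le\gamma\|u\|\|v\| \tag{10}$$

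holds on each of these spaces. The vectors $Z_ov$ and $\ell_\epsilon$ lie in these spaces and are orthogonal to $Q$. Hence the hypotheses of Lemma 2(ii) hold with $\theta=4\gamma^2\ge\gamma^2/(1-\gamma)^2$.

If $\tau_k=0$, then $C$ almost surely has the same range as $\hat M$, so $R=0$ and we are done. Otherwise, Equation (7) holds with probability at least $1-\delta/3$ by Fact 3.

Next, $s_1\|(I-\Pi_*)C\|_F^2/\tau_k$ is a convex combination of $\chi^2_{s_1}$ variables. By Jensen's inequality its moment generating function at $1/4$ is at most $2^{s_1/2}$. Thus $\|(I-\Pi_*)C\|_F^2\le2\tau_k$, except with probability $(2/e)^{s_1/2}\le\delta/3$.

Let $V'$ hold $k$ leading right singular vectors of $C$. Equation (10) and the optimality of $V$ for $P$ imply

$$\|(I-\Pi)C\|_F^2\le\|C(I-VV^\top)\|_F^2\le\frac{1+\gamma}{1-\gamma}\|C(I-V'V'^\top)\|_F^2\le\frac{1+\gamma}{1-\gamma}\|(I-\Pi_*)C\|_F^2 .$$

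Therefore $\operatorname{tr}((\Pi_*-\Pi)\tilde G)\le4\gamma\tau_k/(1-\gamma)\le\beta\tau_k$, and Lemma 4 gives $R\le(1+\eta/5)\tau_k$. Since $\sqrt{22n\theta}\le\eta/5$, Lemmas 1 and 2(ii) finish the proof as in Theorem 1(b). □

### 4.2 A Quadratic Lower Bound

We now show that the order $k^2$ in Theorem 1(b) cannot be reduced. The example has a long memory, so small loss forces $(k-2)^2$ equations to hold almost exactly. Each test or history supplies only one scale with which to solve them.

**Theorem 3.** *For every $k\ge4$ and $\Lambda\ge1$ there are a system and a weighting function satisfying Equation (1) with the following property. For all scaled sets with $|\mathcal T|+|\mathcal H|<(k-2)^2$, Equation (4) gives $\mathcal L(\mathcal B)>\Lambda\tau_k$. If the leading singular subspace of $P$ is not unique, this holds for at least one choice of it.*

We use the following standard facts about semialgebraic sets [van den Dries, 1998]. A semialgebraic family of nonempty sets has a semialgebraic selection. Semialgebraic maps do not increase dimension. The members of a semialgebraic family are defined by boundedly many polynomials of bounded degree.

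We also use a covering bound [Yomdin and Comte, 2004, Chapter 5]. Within a ball of fixed radius, a semialgebraic set of dimension $d$ is covered by $O(\delta^{-d})$ balls of radius $\delta\le1$. The constant depends only on the radius, the ambient dimension, and the number and degrees of the defining polynomials.

*Proof.* Let $m=k-2$.

**Step 1: a group.** Let $\mathcal G$ be the group of invertible affine maps of $\mathbb F_p$, for a prime $p>2m^8+1$. It has order $p(p-1)$, and each nonidentity element has a centralizer of size at most $p$.

For nonempty $\mathcal U,\mathcal V\subset\mathcal G$ with $|\mathcal U|+|\mathcal V|\le m^2$, put $\mathcal S=\mathcal U\mathcal V\cup\mathcal U\cup\mathcal V$. We claim that there is a positive probability vector $\pi$ on $\mathcal G$ such that, for all such pairs, the linear map

$$\xi\longmapsto\Big(\sum_{o\in\mathcal G}\pi_o\,\xi_{uov}\Big)_{u\in\mathcal U,\,v\in\mathcal V} \tag{11}$$

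is onto when restricted to functions $\xi:\mathcal G\to\mathbb R$ that vanish on $\mathcal S$.

Fix $\mathcal U$ and $\mathcal V$. At most $m^8$ elements $o$ put some $uov$ in $\mathcal S$. Each equation $uov=u'ov'$ with $(u,v)\ne(u',v')$ has at most $p$ solutions $o$, since any solutions form a coset of the centralizer of a nonidentity element. As $m^8(1+p)<|\mathcal G|$, some $o$ makes all the $uov$ distinct and outside $\mathcal S$.

The map is onto when $\pi$ is the point mass at this $o$. So one of its maximal minors is a nonzero homogeneous polynomial in $\pi$. There are finitely many pairs $\mathcal U,\mathcal V$, and a generic positive $\pi$ therefore works for all of them.

**Step 2: the system.** The alphabet consists of $\mathcal G$ and the letters $\mathsf a_1,\dots,\mathsf a_m,\mathsf z_1,\dots,\mathsf z_m$. An *episode* is a sequence $\mathsf a_i\,y\,\mathsf z_l$ with $y\in\mathcal G^*$. Write $[y]$ for the product of the letters of $y$ in $\mathcal G$, and $c(y)=\prod_j\sqrt{\pi_{y_j}}$. Note that $\sum_{|y|=j}c(y)^2=1$.

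Let $\xi=(\xi_u)_{u\in\mathcal G}$ be $m\times m$ matrices with independent standard Gaussian entries. Fix $L$ such that the Euclidean norm of $\xi$ is at most $L$ with probability at least $1/2$. Let $F$ be the $m\times m$ identity plus the all-ones matrix. For a large integer $n$, put

$$r=1-1/n,\qquad\theta=n^{-2},\qquad F_u=F+\theta\xi_u,\qquad f(\mathsf a_i\,y\,\mathsf z_l)=r^{|y|}c(y)\,F_{[y]}(l,i),$$

and let $f=0$ on all other sequences. Until Step 5 we assume $\|\xi\|\le L$. Implied constants may depend on $k$, $\pi$, $L$ and $\Lambda$, but not on $n$, $\xi$ or the scaled sets.

For large $n$, $f$ is positive on episodes. Take $\omega>\sum_o\sqrt{\pi_o}$. Let the system draw an episode $x$ with probability proportional to $f(x)\omega^{-|x|}$, emit it, and then repeat $\mathsf z_1$. No episode is a prefix of another. Hence $f=w\Pr$, where $w$ is proportional to $\omega^{|x|}$ on episodes and zero elsewhere.

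The nonzero entries of $\hat M$ form three blocks with disjoint rows and disjoint columns:

- the history $\epsilon$ against episodes;
- histories $\mathsf a_iy$ against tests $y'\mathsf z_l$;
- episodes against the test $\epsilon$.

When $\xi=0$ these have ranks $1$, $m$ and $1$, which sum to $k$. Equation (1) holds because $r<1$, and comparison with $\xi=0$ gives

$$\tau_k\le\theta^2L^2\sum_j(j+3)r^{2j}=O(\theta^2n^2).$$

**Step 3: the learned model.** Fix scaled sets with fewer than $m^2$ elements in total, and suppose that $\mathcal L(\mathcal B)\le\Lambda\tau_k$ for every choice of $U_k$. Fix a semialgebraic rule $A\mapsto[A]_m$ that selects a truncated SVD of rank at most $m$.

The matrix $P$ inherits the three blocks, and we choose singular vectors supported within blocks. With $P_k=U_kU_k^\top P$,

$$g_{\mathcal B}(o_1\cdots o_j)=P_\infty^\top P_k^+P_{o_j}P_k^+\cdots P_{o_1}P_k^+P_* .$$

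If either outer block contributes nothing to $P_k$, then $P_k^+P_*=0$ or $P_\infty^\top P_k^+=0$. In that case $g_{\mathcal B}=0$ and $\mathcal L(\mathcal B)\ge1$, which is impossible for large $n$. So both outer blocks contribute, and we may truncate the middle block by the rule $[\,\cdot\,]_m$.

Give the history $\mathsf a_iy$ the *type* $(i,[y])$, and the test $y'\mathsf z_l$ the type $([y'],l)$. Call the lists of types in the middle block the *configuration*. The number of possible configurations is finite and independent of $n$. For a test of type $(v,l)$ and a history of type $(i,u)$, let the matrices $E$ and $E_o$ have entries $F_{uv}(l,i)$ and $F_{uov}(l,i)$. Let $E_*$ have rows $F_v(l,\cdot)$, and let $E_\infty$ have columns $F_u(\cdot,i)$.

The middle block of $P$ is $D_1ED_2$, where $D_1$ and $D_2$ are positive diagonal matrices with at most $m^2-1$ diagonal entries in total. For $o\in\mathcal G$, the matrix $P_o$ equals $r\sqrt{\pi_o}\,D_1E_oD_2$ on that block and vanishes elsewhere. Because both outer blocks are retained, $P_{\mathsf a_i}P_k^+P_*$ is column $i$ of $D_1E_*$, and $P_\infty^\top P_k^+P_{\mathsf z_l}$ is row $l$ of $E_\infty D_2$, each padded with zeros. With $N=D_2[D_1ED_2]_m^+D_1$ and $|y|=j$, we get

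$$\big[g_{\mathcal B}(\mathsf a_i\,y\,\mathsf z_l)\big]_{l,i}=r^jc(y)\,E_\infty NE_{y_j}N\cdots E_{y_1}NE_* . \tag{12}$$

**Step 4: the consequence of small loss.** Put $\bar E=\sum_o\pi_oE_o$ and $W_j=E_\infty(N\bar E)^jNE_*$. Multiplying Equation (12) by $c(y)$ and summing over $|y|=j$ gives $r^jW_j$. The same operation on $f$ gives $r^j(F+O(\theta))$. By Cauchy–Schwarz, and because $r^j$ is bounded below for $j<2n$,

$$\sum_{j<2n}\|W_j-F\|_F^2=O(\mathcal L(\mathcal B)+\theta^2n)=O(\theta^2n^2). \tag{13}$$

In particular, $W_j=F+O(1/n)$ for $j<2n$, so $W_0$ has a bounded inverse. Since $N$ has rank at most $m$, write $N=N'N''$ with inner dimension $m$. Both $E_\infty N'$ and $N''E_*$ are then invertible. It follows that $W_j=T^jW_0$, where $T=W_1W_0^{-1}$.

By Equation (13), some $j<n$ has $\|W_{j+n}-W_j\|=O(\theta\sqrt n)$. But

$$W_{j+n}-W_j=(T-I)\sum_{i=j}^{j+n-1}W_i=n\,(T-I)\,(F+O(1/n)).$$

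Hence $\|T-I\|=O(\theta/\sqrt n)$, and for a constant $c_0$,

$$\big\|\theta^{-1}W_0^{-1}(W_1-W_0)W_0^{-1}\big\|_F\le c_0/\sqrt n . \tag{14}$$

**Step 5: counting dimensions.** Fix a configuration. We show that the following event has probability $O(n^{-1/2})$: $\|\xi\|\le L$, and some $D_1,D_2$ make $W_0$ invertible and satisfy Equation (14).

Let $\mathcal U$ and $\mathcal V$ be the sets of group elements occurring in the history and test types, and define $\mathcal S$ as in Step 1. Condition on the restriction of $\xi$ to $\mathcal S$, which we may assume has norm at most $L$. This fixes $E$, $E_*$ and $E_\infty$. It therefore fixes $N$ and $W_0$ as functions of $D_1,D_2$.

Apply the surjectivity of the map (11) to each matrix entry. We obtain a linear map $J$, from $m\times m$ matrices $\kappa$ to arrays vanishing on $\mathcal S$, such that

$$\sum_o\pi_o(J\kappa)_{uov}=F_v\,\kappa\,F_u\qquad(u\in\mathcal U,\ v\in\mathcal V),$$

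with $\|J\|\le c_1$ for a constant $c_1$. Adding $J\kappa$ to $\xi$ adds $\theta E_*\kappa E_\infty$ to $\bar E$, and so adds $\theta W_0\kappa W_0$ to $W_1$.

The restriction of $\xi$ to $\mathcal G\setminus\mathcal S$ is distributed as $J\kappa+\xi'$, where $\kappa$ and $\xi'$ are independent centered Gaussians with covariances $c_1^{-2}I$ and $I-c_1^{-2}JJ^\top$. Condition on $\xi'$ as well, and let $W_1'$ be the value of $W_1$ at $\kappa=0$. Equation (14) then places $\kappa$ within $c_0/\sqrt n$ of the set

$$\Omega=\big\{-\theta^{-1}W_0^{-1}(W_1'-W_0)W_0^{-1}\ :\ D_1,D_2\text{ positive diagonal},\ \det W_0\ne0\big\}.$$

This subset of $\mathbb R^{m^2}$ has dimension at most $m^2-1$. It belongs to a single semialgebraic family, parameterized by $\theta$ and the conditioned matrices. By the covering bound, its $c_0/\sqrt n$-neighborhood meets every unit cube in volume $O(n^{-1/2})$, uniformly in those parameters. The maxima of the density of $\kappa$ over the cubes of the integer grid have a finite sum. The event therefore has probability $O(n^{-1/2})$.

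Finally, take a union bound over configurations. For large $n$, some $\xi$ with $\|\xi\|\le L$ avoids all these events. For that $\xi$, no scaled sets satisfy the supposition of Step 3. □

The weighting function in this example grows with length. It satisfies Equation (1), so Theorem 1(b) is optimal in $k$ under its own hypothesis. It does not satisfy the stronger condition of Kulesza et al. [2015a], and we have not proved a quadratic lower bound under that condition.

## 5 CONCLUSION

The singular value bound of Kulesza et al. [2015a] does not require infinite sets. Polynomially many scaled tests and histories attain it. Under square summability, order $k^2$ of them are sufficient, and in the worst case necessary, for the spectral algorithm to come within a constant factor. For bounded horizons, random features achieve a factor $1+\eta$ without knowledge of the system. We leave open the best dependence on $\eta$, the smallest sets that attain the bound itself, and whether the scale factors can be dispensed with.
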